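# A global convergence threshold for symmetric Secant-like methods on absolute value equations, sharp for λ ≤ 1/2

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Secant-like methods with symmetric divided differences of Hernández-Verón, Hueso and Martínez, which depend on a parameter $\lambda\in(0,1]$, on absolute value equations $x-W|x|=b$. For $0<\lambda\le 1/2$, we prove that they converge from every pair of starting points when
$$\|W\|_\infty<\frac1{1-\lambda+\sqrt{1+\lambda^2}},$$
and that no larger constant is valid in all dimensions. This constant exceeds the sharp constant $1/2$ of the generalized Newton method. For $1/2<\lambda\le1$, which includes Kurchatov's method, we prove that the best constant lies between $(\sqrt5-1)/2$ and $1/\sqrt2$. The convergence result comes with an explicit error bound, and it extends to systems whose nonlinear terms are convex or concave Lipschitz functions of one variable.

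2020 *Mathematics Subject Classification.* 65H10, 65J15, 90C33.

*Key words and phrases.* Secant-like methods, symmetric divided differences, absolute value equations, global convergence, sharp constants.

## 1. INTRODUCTION

Consider a system of equations
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^m\to\mathbb R^m$ is continuous but need not be differentiable. A usual way to adapt Newton's method to (1.1) is to replace the Jacobian by a first-order divided difference, that is, a matrix $[y,z;F]$ with $[y,z;F](y-z)=F(y)-F(z)$. Up to a relabelling of the parameter, the Secant-like methods of Hernández and Rubio [3] are
$$y_n=(1-\lambda)x_n+\lambda x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n). \tag{1.2}$$
Hernández-Verón, Hueso and Martínez [4] placed the two nodes symmetrically about $x_n$:
$$\left\{\begin{array}{l} x_{-1},\,x_0\in\mathbb R^m,\quad \lambda\in(0,1],\\ y_n=(1-\lambda)x_n+\lambda x_{n-1},\quad z_n=(1+\lambda)x_n-\lambda x_{n-1},\\ x_{n+1}=x_n-[y_n,z_n;F]^{-1}F(x_n).\end{array}\right. \tag{1.3}$$
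This family joins Newton's method ($\lambda\to0$) to Kurchatov's method [5] ($\lambda=1$).

The convergence theorems of [4] allow non-differentiable operators, provided that the jumps of the divided difference are small. They are illustrated with a boundary value problem whose non-differentiable term is $|x|$. We ask how large such a term can be before (1.3) fails, and how the answer depends on $\lambda$. The natural model is the absolute value equation [7]
$$F(x)=x-W|x|-b=0, \tag{1.4}$$
where $|x|$ is taken componentwise. It has a unique solution if $\|W\|<1$ in the maximum norm. On a domain containing the origin, the hypotheses of the semilocal theorem of [4] force $\|W\|<1/3$ (see Section 5.3).

For the generalized Newton method [6], given by $x_{n+1}=(I-W\operatorname{diag}(\operatorname{sign}x_n))^{-1}b$, the answer is known. Griewank, Bernt, Radons and Streubel [2] proved global convergence for $\|W\|<1/2$ and gave cycles above this value; see also Radons and Rump [9]. The proof of convergence fixes the signs of the components one at a time. It does not carry over to (1.3), whose matrices vary continuously with the last two iterates. A sharp contraction threshold has recently been found for a different method with memory, Anderson acceleration of depth one [8]. We know of no such result for (1.3).

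Let $\kappa^*(\lambda)$ be the supremum of the numbers $r\le1$ such that (1.3) converges from every starting pair, for every equation (1.4) of any dimension with $\|W\|<r$. Put
$$\kappa(\lambda)=\frac1{1-\mu+\sqrt{1+\mu^2}},\qquad \mu=\min\{\lambda,1/2\}. \tag{1.5}$$
Our main objective is to prove that
$$\kappa^*(\lambda)=\kappa(\lambda)\quad\text{for }0<\lambda\le\tfrac12,\qquad\quad \frac{\sqrt5-1}2\le\kappa^*(\lambda)\le\frac1{\sqrt2}\quad\text{for }\tfrac12<\lambda\le1. \tag{1.6}$$
In particular, every member of (1.3) has a strictly larger threshold than Newton's method.

A second objective is to obtain convergence, with the same constant $\kappa(\lambda)$, when the absolute values are replaced by convex or concave Lipschitz functions. The main tool is a seminorm on the whole history of one component of the iterates. It plays the part that extremal norms play for products of matrices [1].

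Section 2 introduces this seminorm and proves the basic estimate. Section 3 contains the global convergence theorem, and Section 4 gives the cycles that complete the proof of (1.6). Examples and remarks follow in Section 5, and conclusions in Section 6.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\rho$ is the spectral radius, and $x^{(i)}$ is the $i$-th component of $x$. We use the componentwise divided difference, as in [4, Section 5]. If $F_i(x)=x^{(i)}-\sum_j\varphi_{ij}(x^{(j)})$, its entries are
$$[y,z;F]_{ij}=\delta_{ij}-\varphi_{ij}[y^{(j)},z^{(j)}],\qquad \varphi[s,t]=\frac{\varphi(t)-\varphi(s)}{t-s}.$$
For coincident nodes, $\varphi[t,t]$ means $\lim_{h\to0}\varphi[t-h,t+h]$, which exists for convex and concave functions.

## 2. AN ESTIMATE FOR SYMMETRIC DIVIDED DIFFERENCES

Fix $\lambda\in(0,1]$. Let $\xi=(\xi_s,\dots,\xi_T)$ be a finite real sequence with at least three terms, and put $h_n=\lambda(\xi_n-\xi_{n-1})$. For a convex or concave $\varphi:\mathbb R\to\mathbb R$, define a sequence $N_\varphi\xi$, indexed by $s+2,\dots,T$, by
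$$(N_\varphi\xi)_{n+1}=\varphi(\xi_n)+\varphi[\xi_n-h_n,\xi_n+h_n]\,(\xi_{n+1}-\xi_n). \tag{2.7}$$

We write $N$ when $\varphi(t)=|t|$. In this case $\eta=N\xi$ is given by
$$\eta_{n+1}=(1-\sigma_n)|\xi_n|+\sigma_n\operatorname{sign}(\xi_n)\,\xi_{n+1},\qquad \sigma_n=\min\{1,|\xi_n|/|h_n|\}. \tag{2.8}$$
Here $\sigma_n=0$ if $\xi_n=0$, and $\sigma_n=1$ if $h_n=0\ne\xi_n$. Note that $N(c\xi)=|c|N\xi$ for real $c$.

With $\mu$ as in (1.5), set
$$g=1/\kappa(\lambda),\qquad q=g-1,\qquad \theta=2-g.$$
Then $g^2=2(1-\mu)g+2\mu$ and $(1+\sqrt5)/2\le g<2$. Consequently,
$$q+\theta=1,\qquad g\theta=2\mu q\le q,\qquad 0<\theta\le\mu,\qquad \tfrac35<q<1, \tag{2.9}$$
and
$$1+g\le g^2,\qquad \frac{2q}g+2\theta\le g. \tag{2.10}$$
The last inequality is equivalent to $3q^2\ge1$.

For a finite sequence $\xi$, define $\operatorname{osc}\xi=\max\xi-\min\xi$ and
$$\Lambda_{k,n}\xi=\xi_k+q\xi_{n+1}-g(q\xi_n+\theta\xi_{n-1}),\qquad p(\xi)=\max\Big\{\frac g2\operatorname{osc}\xi,\ \frac1g\max_{k,n}|\Lambda_{k,n}\xi|\Big\}. \tag{2.11}$$
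The inner maximum runs over all $k,n$ for which the terms exist, and it is zero if there are none.

The coefficients of $\Lambda_{k,n}$ add up to zero, and $|\Lambda_{k,n}\xi|\le g\operatorname{osc}\xi$. So $p$ is a seminorm that vanishes exactly on constant sequences, and $p(\xi)\le\operatorname{osc}\xi$. It does not increase when $\xi$ is restricted to a shorter interval of indices.

We begin with some pointwise bounds.

**Lemma 2.1.** *Suppose that all terms of $\xi$ lie in $[-a,X]$, where $0<a\le X$. Put $d=X+a$, $\eta=N\xi$ and $\bar\xi_n=(1-\mu)\xi_n+\mu\xi_{n-1}$. The following hold whenever $\eta_{n+1}$ is defined.*

*(a) $-|\xi_{n+1}|\le\eta_{n+1}\le X$. If $\xi_n\ge0$, then $\eta_{n+1}\ge-a$. If $\xi_n<0$, then $\eta_{n+1}\le a$.*

*(b) If $\xi_{n+1}<0$, then $\eta_{n+1}\le\max\{a,d/4\}$.*

*(c) If $\eta_{n+1}<-a$, then $\xi_n<0$ and $-\eta_{n+1}\le\xi_{n+1}-2\max\{0,\bar\xi_n\}$.*

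*(d) If $\xi_{n-1}\ge0$ and $\xi_n>X/2$, then $\eta_{n+1}=\xi_{n+1}$.*

*(e) If $\eta_{n+1}>d/2$, then $\xi_n\ge0$ and $\eta_{n+1}\le\xi_{n+1}+a$. If in addition $\xi_{n-1}\ge0$, then $\eta_{n+1}\le\xi_{n+1}$.*

*Proof.* By (2.8), $\eta_{n+1}$ lies between $\xi_n$ and $\xi_{n+1}$ when $\xi_n\ge0$, and between $-\xi_n$ and $-\xi_{n+1}$ when $\xi_n<0$. This gives (a).

For (b), by (a) we may assume $\xi_n\ge0$. Then $\eta_{n+1}\le(1-\sigma_n)\xi_n$. This quantity is either zero or equal to $\sigma_n(1-\sigma_n)|h_n|$, which is at most $d/4$.

For (c), part (a) gives $\xi_n<0$. Since $\eta_{n+1}<0<-\xi_n$, we have $-\eta_{n+1}\le\xi_{n+1}$, which settles the case $\bar\xi_n\le0$. If $\bar\xi_n>0$, then $\xi_{n-1}>\xi_n$, and so
$$y:=(1-\lambda)\xi_n+\lambda\xi_{n-1}\ge\bar\xi_n>0.$$
With $c=-\xi_n\in(0,a]$, we have $\sigma_n=c/(c+y)$ and $-\eta_{n+1}=\sigma_n(\xi_{n+1}-y)$. The inequality $-\eta_{n+1}>c$ gives $\xi_{n+1}-y>c+y$. Therefore
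$$-\eta_{n+1}=(\xi_{n+1}-y)-\frac{y}{c+y}(\xi_{n+1}-y)<\xi_{n+1}-2y\le\xi_{n+1}-2\bar\xi_n .$$

For (d), we have $0\le\xi_{n-1}\le2\xi_n$. Hence $|h_n|\le\xi_n$ and $\sigma_n=1$.

For (e), part (a) and $a\le d/2$ give $\xi_n\ge0$. Suppose that $\eta_{n+1}>\xi_{n+1}$, since otherwise nothing remains to be proved. Then $\xi_n\ge\eta_{n+1}>X/2$, and (d) forces $\xi_{n-1}<0$. This proves the last assertion. It also gives $|h_n|\le\xi_n+a$, so $1-\sigma_n\le a/(\xi_n+a)$ and
$$\eta_{n+1}-\xi_{n+1}=(1-\sigma_n)(\xi_n-\xi_{n+1})\le a.\qquad\square$$

Next we prove the main estimate.

**Lemma 2.2.** *For every finite sequence $\xi$ with at least three terms, $p(N\xi)\le g\,p(\xi)$.*

*Proof.* Put $\eta=N\xi$. If $\xi$ is constant, so is $\eta$. Otherwise, after multiplying $\xi$ by a real number, we may assume that $p(\xi)=1$ and $X:=\max\xi\ge-\min\xi$.

If $\min\xi\ge0$, then (2.8) gives $p(\eta)\le\operatorname{osc}\eta\le\operatorname{osc}\xi\le2/g\le g$. So assume that $a:=-\min\xi>0$. Then Lemma 2.1 applies, with
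$$d=X+a\le2/g,\qquad |\Lambda_{k,n}\xi|\le g\quad\text{for all }k,n.$$
Choose indices $k_+$ and $k_-$ with $\xi_{k_+}=X$ and $\xi_{k_-}=-a$. We must show that $\operatorname{osc}\eta\le2$ and $|\Lambda_{k,n}\eta|\le g^2$.

*Step 1: the oscillation.* Let $B=\max\{a,-\min\eta\}$. All terms of $\eta$ lie in $[-B,X]$, and $B\le X$. We claim that $X+B\le2$. This is clear if $B=a$.

Otherwise, choose $n$ with $\eta_{n+1}=-B<-a$. By Lemma 2.1(c), $\xi_n<0$. Since $\theta\le\mu$, the number $q\xi_n+\theta\xi_{n-1}$ lies between $\xi_n$ and $\bar\xi_n$, so it is at most $\max\{0,\bar\xi_n\}$. Also, $2/g\ge1$, $2/g+2q/g=2$ and $X\ge\xi_{n+1}$. Hence
$$2\ge\frac2g\Lambda_{k_+,n}\xi\ge X+\xi_{n+1}-2\max\{0,\bar\xi_n\}\ge X+B,$$
where the last step uses Lemma 2.1(c) again.

Thus $\operatorname{osc}\eta\le2$. Since $B\le X$, we have obtained
$$X+B\le2,\qquad B\le1,\qquad cX+B\le1+c\quad\text{for }0\le c\le1. \tag{2.12}$$

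*Step 2: the upper bound for $\Lambda\eta$.* We have
$$\Lambda_{k,n+1}\eta\le gY,\qquad Y:=X-q\eta_{n+1}-\theta\eta_n,$$
so it suffices to prove $Y\le g$. If $\eta_{n+1}\ge-a$, then by (2.10) and (2.12),
$$Y\le q(X+a)+\theta(X+B)\le\frac{2q}g+2\theta\le g.$$

If $\eta_{n+1}<-a$, then Lemma 2.1(c) gives $\xi_n<0$ and $-\eta_{n+1}\le\xi_{n+1}-2\bar\xi_n$. Lemma 2.1(a) then gives $\eta_n\ge\xi_n$. Hence
$$Y\le X+q(\xi_{n+1}-2\bar\xi_n)-\theta\xi_n=\Lambda_{k_+,n}\xi\le g.$$
The equality follows from $2q\mu=g\theta$ and $2q(1-\mu)+\theta=gq$.

*Step 3: the lower bound for $\Lambda\eta$.* We have
$$-\Lambda_{k,n}\eta\le Z:=B-q\eta_{n+1}+gq\eta_n+g\theta\eta_{n-1}.$$
We prove $Z\le g^2$ in three cases.

*Case 1: $\xi_{n-1}<0$ or $\xi_n<0$.* By Lemma 2.1(a) and (b), $\eta_n\le\max\{a,d/4\}$. Therefore
$$Z\le g\big(B+\theta X+q\max\{a,d/4\}\big).$$
Using $q>\theta$, $X\ge B$, (2.10) and (2.12), we get
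$$B+\theta X+qa=qd+B-(q-\theta)X\le qd+2\theta B\le g.$$
Using $d/4\le1/3$, $q>3/5$ and (2.12), we get
$$B+\theta X+\frac{qd}4\le1+\theta+\frac q3=2-\frac{2q}3\le g.$$
Hence $Z\le g^2$.

*Case 2: $\xi_{n-1},\xi_n\ge0$ and $\min\{\eta_{n-1},\eta_n\}\le d/2$.* Since $\theta<q$ and $d/2\le X$,
$$gq\eta_n+g\theta\eta_{n-1}\le gqX+g\theta\,\frac d2\le gqX+\frac{qd}2.$$
Moreover, $\eta_{n+1}\ge-a$ by Lemma 2.1(a). So (2.12) gives
$$Z\le B+qa+gqX+\frac{qd}2=B+q^2X+\frac{3qd}2\le1+q^2+\frac{3q}g\le(1+q)^2=g^2.$$

*Case 3: $\xi_{n-1},\xi_n\ge0$ and $\eta_{n-1},\eta_n>d/2$.* Lemma 2.1(e), applied to $\eta_{n-1}$, gives $\xi_{n-2}\ge0$ and $\eta_{n-1}\le\xi_{n-1}+a$. Applied to $\eta_n$, it then gives $\eta_n\le\xi_n$. Thus $\xi_n>X/2$, and $\eta_{n+1}=\xi_{n+1}$ by Lemma 2.1(d). Since $g\theta\le1$,
$$Z\le B+a-q\xi_{n+1}+gq\xi_n+g\theta\xi_{n-1}=B-\Lambda_{k_-,n}\xi\le1+g\le g^2.\qquad\square$$

Because $p$ is a seminorm that ignores constants, the estimate extends to convex and concave functions.

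**Lemma 2.3.** *If $\varphi$ is convex or concave, with Lipschitz constant $\ell$, then $p(N_\varphi\xi)\le g\ell\,p(\xi)$.*

*Proof.* As $N_{-\varphi}=-N_\varphi$, we may take $\varphi$ convex. Choose $R$ such that $(-R,R)$ contains all the points $\xi_n$ and $\xi_n\pm h_n$. Let $\nu$ be the restriction to $(-R,R)$ of the nonnegative measure $\varphi''/2$, and let $|\nu|$ be its mass. On this interval,
$$\varphi(t)=c_0+c_1t+\int|t-\tau|\,d\nu(\tau).$$
The numbers $c_1\pm|\nu|$ are one-sided derivatives of $\varphi$ at $\pm R$, so $|c_1|+|\nu|\le\ell$.

Formula (2.7) is linear in $\varphi$. By dominated convergence, the limit for coincident nodes also commutes with the integral. Hence, on the indices where $N_\varphi\xi$ is defined,
$$N_\varphi\xi=c_0+c_1\xi+\int N(\xi-\tau)\,d\nu(\tau).$$
Since $p(\xi-\tau)=p(\xi)$, Lemma 2.2 gives $p(N_\varphi\xi)\le(|c_1|+g|\nu|)\,p(\xi)\le g\ell\,p(\xi)$. $\square$

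## 3. GLOBAL CONVERGENCE

Let $\lambda\in(0,1]$. We assume the following conditions (G).

**(G1)** $F_i(x)=x^{(i)}-\sum_{j=1}^m\varphi_{ij}(x^{(j)})$ for $i=1,\dots,m$, where each $\varphi_{ij}:\mathbb R\to\mathbb R$ is convex or concave.

**(G2)** Each $\varphi_{ij}$ has Lipschitz constant $L_{ij}$.

**(G3)** The matrix $L=(L_{ij})$ satisfies $\rho(L)<\kappa(\lambda)$.

Equation (1.4) satisfies (G1) and (G2) with $L=|W|:=(|W_{ij}|)$.

A change of scale replaces the spectral radius by the norm. Indeed, if $r>\rho(L)$, the vector $v=(I-L/r)^{-1}(1,\dots,1)^T$ is positive and satisfies $Lv<rv$ componentwise. Divide the $i$-th unknown and the $i$-th equation by $v^{(i)}$. This commutes with (1.3), preserves (G1) and the form (1.4), and gives a new matrix $L$ with $\|L\|<r$.

**Theorem 3.1.** *Under conditions (G), equation (1.1) has a unique solution $x^*$. For all $x_{-1},x_0\in\mathbb R^m$, the sequence (1.3) is well defined and converges R-linearly to $x^*$. If $\gamma:=\|L\|/\kappa(\lambda)<1$, then*
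$$\|x_n-x^*\|\le\frac{2\kappa(\lambda)\,\Delta}{1-\gamma}\,\gamma^{\lfloor(n+1)/2\rfloor},\qquad n\ge0, \tag{3.13}$$
*where $\Delta$ is the diameter of $\{x_{-1},x_0,x_1,x_2\}$.*

*Proof.* By the change of scale above, it is enough to treat the case $\gamma=g\|L\|<1$. The map $x\mapsto x-F(x)$ is then a contraction, so $x^*$ exists and is unique. Also $\|I-[y,z;F]\|\le\|L\|<1$ for all $y,z$, so every step of (1.3) is defined.

Let $\xi^j$ denote the sequence of $j$-th components of the iterates. The equation $[y_n,z_n;F](x_{n+1}-x_n)=-F(x_n)$ is equivalent to
$$\xi^i_{n+1}=\sum_{j=1}^m\big(N_{\varphi_{ij}}\xi^j\big)_{n+1},\qquad i=1,\dots,m. \tag{3.14}$$
Put $P(s,T)=\max_i p(\xi^i_s,\dots,\xi^i_T)$. By (3.14) and Lemma 2.3,
$$P(s+2,T)\le\gamma P(s,T),\qquad s\ge-1,\quad T\ge s+2. \tag{3.15}$$

We next show that
$$P(-1,T)\le P(1,T)+\Delta,\qquad T\ge2. \tag{3.16}$$
Fix $i$, and write $\xi=(\xi^i_{-1},\dots,\xi^i_T)$ and $P=P(1,T)$. First,
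$$\operatorname{osc}\xi\le\frac2gP+\Delta\le\frac2g(P+\Delta).$$
If $n\ge2$, replacing $k$ by $\max\{k,1\}$ changes $\Lambda_{k,n}\xi$ by at most $\Delta$, so $|\Lambda_{k,n}\xi|\le gP+\Delta$. If $n\in\{0,1\}$, put $c=q\xi_n+\theta\xi_{n-1}$. Then
$$|\Lambda_{k,n}\xi|\le|\xi_k-c|+q|\xi_{n+1}-c|\le\frac2gP+\Delta+q\Delta\le g(P+\Delta).$$
These bounds prove (3.16).

From (3.15) and (3.16) we obtain $P(-1,T)\le\Delta/(1-\gamma)$. Iterating (3.15) gives $P(2j-1,T)\le\gamma^j\Delta/(1-\gamma)$. With $j=\lfloor(n+1)/2\rfloor$, it follows that
$$\|x_n-x_T\|\le\frac2g\,\frac{\gamma^j\Delta}{1-\gamma},\qquad T\ge\max\{n,2\}.$$
So $\{x_n\}$ is a Cauchy sequence. Since $\|F(x_n)\|\le2\|x_{n+1}-x_n\|$, its limit is $x^*$. Letting $T\to\infty$ gives (3.13). $\square$

In particular, $\kappa^*(\lambda)\ge\kappa(\lambda)$ for every $\lambda\in(0,1]$.

## 4. CYCLES ABOVE THE THRESHOLD

We first consider the cyclic system
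$$x^{(i+1)}=1-r+r\,|x^{(i)}|,\qquad i\in\mathbb Z/m\mathbb Z, \tag{4.17}$$
with $0<r<1$. It has the form (1.4), with $\|W\|=\rho(|W|)=r$, and its solution is $(1,\dots,1)$. This system and its Newton cycles are due to Griewank, Bernt, Radons and Streubel [2, Section 7]. We show that, for $\lambda\le1/2$ and large $m$, these are also cycles of (1.3) as soon as $r$ passes $\kappa(\lambda)$. Note that $\kappa(\lambda)<5/8$.

**Theorem 4.2.** *Let $0<\lambda\le1/2$ and $\kappa(\lambda)<r\le5/8$. Every sufficiently large $m$ satisfies*
$$1+r^m<2(1-\lambda)r+2\lambda r^2. \tag{4.18}$$
*For each $m\ge3$ satisfying (4.18), the method (1.3) applied to (4.17) has a cycle of period $m$. All starting pairs in some nonempty open set fall onto this cycle.*

*Proof.* The right side of (4.18) increases with $r$ and equals $1$ at $r=\kappa(\lambda)$. This proves the first assertion.

Put $c=2/(1+r^m)$ and $v_j=1-cr^j$ for $j=1,\dots,m$. These numbers increase with $j$, and they satisfy
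$$v_{j+1}=1-r+rv_j\quad(1\le j<m),\qquad v_1=1-r-rv_m. \tag{4.19}$$
Define $x_n^{(i)}=v_j$, where $j\equiv i-n\pmod m$. Each component runs periodically through $v_m,v_{m-1},\dots,v_1$. We check that
$$|x_n^{(i)}|>\lambda\,|x_n^{(i)}-x_{n-1}^{(i)}|\qquad\text{for all }i,n, \tag{4.20}$$
and that $v_1$ is the only negative value.

The value $v_1$ is preceded by $v_2$. The inequality $-v_1>\lambda(v_2-v_1)$ is exactly (4.18).

For $2\le j<m$, the value $v_j$ is preceded by $v_{j+1}$. The inequality $v_j>\lambda(v_{j+1}-v_j)$ holds because
$$cr^j\big(1+\lambda(1-r)\big)\le r^2(3-r)\le\frac{475}{512}<1.$$

The value $v_m$ is preceded by $v_1$. We have $v_m\ge1-2r^3>1/2$ and $-v_1<2r-1\le1/4$. Hence $v_m>\frac12(v_m-v_1)\ge\lambda(v_m-v_1)$.

By (4.20), the points $x_n$, $y_n$ and $z_n$ lie in the same open orthant. The step (1.3) therefore solves the linear system
$$x_{n+1}^{(i+1)}=1-r+r\operatorname{sign}(x_n^{(i)})\,x_{n+1}^{(i)},\qquad i\in\mathbb Z/m\mathbb Z.$$
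Our sequence satisfies this system by (4.19), since $x_n^{(i)}<0$ exactly when $x_{n+1}^{(i)}=v_m$. So it is a cycle of (1.3).

Finally, the inequalities (4.20) are strict, and the linear system depends only on signs. A small change in $(x_{-1},x_0)$ therefore leaves $x_1$ and $x_2$ unchanged, and with them all later iterates. $\square$

Theorems 3.1 and 4.2 prove the equality in (1.6). For $\lambda=1$, no component can change sign under (4.20), so a different cycle is needed. The following construction works for all $\lambda$.

**Theorem 4.3.** *Let $0<\lambda\le1$ and $1/\sqrt2<r<1$. There is an equation (1.4) with $\|W\|<r$ for which (1.3) has a periodic orbit whose consecutive iterates differ in every component.*

*Proof.* For large $k\ge3$, the function $2w-w^k-1$ is negative at $w=1/2$ and positive at $w=r^2$. Fix such a $k$ and a zero $w\in(1/2,r^2)$. Put $t_j=1-w^j$.

We define four sequences of period $2k$. Let
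$$u_{2j}=u_{2j+1}=t_{k-1-j},\qquad 0\le j<k.$$
Let $\bar u$ agree with $u$, except that $\bar u_n=-t_{k-1}$ for $n\equiv0\pmod{2k}$. Put $v=1-w+w\bar u$, so that
$$v_0=0,\qquad v_1=t_k,\qquad v_{2j}=v_{2j+1}=t_{k-j}\quad(1\le j<k).$$
Let $\bar v$ agree with $v$, except that $\bar v_n=0$ for $n\equiv1\pmod{2k}$. Then
$$v_n=1-w+w\bar u_n,\qquad u_{n-2}=\bar v_n\qquad\text{for all }n. \tag{4.21}$$

For $\varepsilon>0$, choose $2k$-periodic sequences $u^\varepsilon$ and $v^\varepsilon$ within $2\varepsilon$ of $u$ and $v$, with no two consecutive terms equal, and with
$$u^\varepsilon_{-2}=-\varepsilon,\qquad u^\varepsilon_{-1}=-2\varepsilon.$$
We claim that $Nu^\varepsilon\to\bar u$ and $Nv^\varepsilon\to\bar v$ as $\varepsilon\to0$.

Expression (2.8) is continuous wherever $(\xi_{n-1},\xi_n)\ne(0,0)$. In $u$ and $v$, a positive term $t_j$ is preceded by $0$, $t_j$ or $t_{j+1}$, and $t_{j+1}\le2t_j$. At such a term, $\sigma_n=1$ and $\eta_{n+1}=\xi_{n+1}$. At a zero term preceded by a positive one, $\eta_{n+1}=0$. The only remaining position in a period is $(u_{-2},u_{-1})=(0,0)$. There our perturbation has $\sigma_{-1}=1$, so $(Nu^\varepsilon)_0=-u_0^\varepsilon$. This proves the claim.

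Let $m=2k$. Let $U_\varepsilon$ be the $m\times m$ matrix whose rows list one period of the sequences $(u^\varepsilon_{n-2i})_n$ and $(v^\varepsilon_{n-2i})_n$, for $0\le i<k$. Let $V_\varepsilon$ be the $(m+1)\times m$ matrix whose rows list the images of these sequences under $N$, followed by a row of ones. These matrices have limits $U_0$ and $V_0$ as $\varepsilon\to0$, and (4.21) reads
$$U_0=(W_0\mid b_0)\,V_0.$$
Here $W_0$ is the matrix of a cycle of length $2k$ with weights alternately $w$ and $1$. Thus $\rho(W_0)=\sqrt w<r$.

The row space of $V_0$ contains the rows of $U_0$. It therefore contains all even shifts of $u-\bar u$ and $v-\bar v$, and these are nonzero multiples of all the unit vectors. So $V_0$ has rank $m$, and for small $\varepsilon$ we can define
$$(W_\varepsilon\mid b_\varepsilon)=(W_0\mid b_0)+\big(U_\varepsilon-(W_0\mid b_0)V_\varepsilon\big)(V_\varepsilon^TV_\varepsilon)^{-1}V_\varepsilon^T.$$
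Then $U_\varepsilon=(W_\varepsilon\mid b_\varepsilon)V_\varepsilon$ and $W_\varepsilon\to W_0$.

Fix $\varepsilon$ so small that $\rho(|W_\varepsilon|)<r$. By (3.14), the columns of $U_\varepsilon$ form a periodic orbit of (1.3) for the equation $x-W_\varepsilon|x|=b_\varepsilon$. The change of scale of Section 3 completes the proof. $\square$

This finishes the proof of (1.6). Neither family of cycles uses the convention for coincident nodes.

## 5. EXAMPLES

Table 1 lists some values of the threshold.

| $\lambda$ | Newton | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| Threshold | 0.5000 | 0.5249 | 0.5495 | 0.5734 | 0.5963 | 0.6180 |

TABLE 1. Sharp thresholds on $\|W\|$, rounded to four decimals.

### 5.1. A comparison with Newton's method

Take $m=4$ and $r=3/5$ in (4.17). The numbers
$$(v_1,v_2,v_3,v_4)=\tfrac1{353}(-22,\,128,\,218,\,272)$$
satisfy (4.19), so the generalized Newton method cycles through the cyclic shifts of this vector. By Theorem 4.2, the method (1.3) has the same cycle when $\lambda<11/75$. On the other hand, $\kappa(\lambda)>3/5$ for $5/12<\lambda\le1$. For these parameters, (1.3) converges from every starting pair.

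### 5.2. A boundary value problem

Consider
$$x''(t)+\psi(t,x(t))=0,\qquad x(0)=x(1)=0,$$
where each function $\psi(t,\cdot)$ is convex or concave, with Lipschitz constant $K$. Central differences with step $h=1/(m+1)$ give the system $Mx=h^2\big(\psi(jh,x^{(j)})\big)_j$, where $M=\operatorname{tridiag}(-1,2,-1)$.

Multiplying this system by $M^{-1}$ does not change the iterates (1.3). Since $M^{-1}$ has nonnegative entries, (G1) and (G2) hold with $L=Kh^2M^{-1}$. The smallest eigenvalue of $M$ is $4\sin^2(\pi h/2)$, so Theorem 3.1 gives global convergence whenever
$$K<\kappa(\lambda)\,\frac{4\sin^2(\pi h/2)}{h^2}.$$

The problem in [4, Section 5.1] has $h=1/10$ and $\psi(t,x)=x^2+|x|+2$, which is not globally Lipschitz. Replace $x^2$ by its tangent lines outside $[-2,2]$. This does not affect the solution reported there, and it gives $K=5$ and $\rho(L)<0.511$. On the modified system, (1.3) converges to that solution from every starting pair, for every $\lambda\in[0.05,1]$.

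### 5.3. Remarks

1. We justify the bound $1/3$ stated in the Introduction. The semilocal theorem of [4] uses a continuous nondecreasing function $\omega$ with
$$\|[x,y;F]-[v,w;F]\|\le\omega(\|x-v\|,\|y-w\|),$$
and a bound $\beta\ge\|[y_0,z_0;F]^{-1}\|$. For (1.4), both $I-W$ and $I+W$ are divided differences at points arbitrarily near the origin. If the domain contains the origin, then $\omega(0,0)\ge2\|W\|$. Also $\beta\ge1/(1+\|W\|)$. Each of the two terms in condition (SL4) of [4] is therefore at least $2\|W\|/(1+\|W\|)$. Their sum must be less than one, which forces $\|W\|<1/3$.

2. The cycles of Theorem 4.2 and their nodes stay away from the coordinate hyperplanes. They persist if $|t|$ is replaced by a $C^\infty$ convex function that equals $|t|$ outside a small neighbourhood of zero. So, for $\lambda\le1/2$, the constant in (G3) is sharp for smooth systems as well.

3. The cycles of Theorem 4.2 are also cycles of (1.2), since $x_n$ and $y_n$ lie in the same orthant. Hence, for $\lambda\le1/2$, the threshold of the symmetric method is at least that of the one-sided method with the same node $y_n$.

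4. Convexity or concavity cannot simply be dropped from (G1). Let $\lambda\le1/4$. Let $\varphi$ be odd and continuous, with slope $1$ on $[0,1-2\lambda]$ and slope $-1$ beyond. For $F(x)=x+\varphi(x)/(3-4\lambda)$, the nonlinear term has Lipschitz constant at most $1/2$. However, $F(1)=2F[1-2\lambda,1+2\lambda]$, so (1.3) has the cycle $-1,1,-1,\dots$

## 6. CONCLUSIONS

For $0<\lambda\le1/2$, the best dimension-free threshold on $\|W\|_\infty$ for global convergence of (1.3) on absolute value equations is $1/(1-\lambda+\sqrt{1+\lambda^2})$. It grows from Newton's value $1/2$ to $(\sqrt5-1)/2$, so in this range a wider symmetric divided difference gives a strictly better guarantee. The same constant is sharp for the larger class (G1)–(G2).

For $1/2<\lambda\le1$, we have only located the threshold between $(\sqrt5-1)/2$ and $1/\sqrt2$. Its exact value there, the borderline case $\|W\|=\kappa(\lambda)$, and the best constant in a fixed dimension are not determined here.
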